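# Optimal Constant Exploration for Time-Varying Gaussian Process Bandits on Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying GP-UCB can be run with a constant exploration parameter $\beta$. We ask which constant minimizes its actual regret on a fixed finite domain. As the drift rate $\epsilon$ tends to zero, the answer is $\beta=(1+o(1))\log(1/\epsilon)$. The coefficient is one for every number of actions, every positive noise level $\sigma$, and every nonsingular kernel matrix with unit diagonal. The minimal average regret is $(A+o(1))\,\sigma\sqrt\epsilon\log(1/\epsilon)$, where $A$ is explicit. Every smaller coefficient loses a power of $\epsilon$. Drawing $\beta$ afresh each round from one fixed distribution removes the logarithm, and so beats every constant by an unbounded factor.

## 1 Introduction

Upper confidence bound methods choose experiments by adding a multiple of the posterior standard deviation to the posterior mean. In GP-UCB (Srinivas et al., 2012) this multiple is $\sqrt\beta$. Theory usually selects $\beta$ to make a confidence statement hold, while practitioners select it by simulation. Neither procedure explains which value is best.

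The question is especially natural when the objective drifts, since one parameter value can then serve indefinitely. Bogunovic et al. (2016) introduced a Markov model with drift rate $\epsilon$ and analyzed a growing schedule $\beta_t$. Mandl and Kekkonen (2026) showed that a constant suffices, with average regret $\widetilde{\mathcal O}(\epsilon^{1/4})$ for the squared exponential kernel. Balancing their bound suggests $\beta\approx\frac{1+d}{2}\log(1/\epsilon)$ in dimension $d$. Their simulations, run on a fixed grid, show an empirical minimizer that is roughly linear in $\log(1/\epsilon)$. They leave its slope uninterpreted, since their bound need not be tight there.

This paper identifies the asymptotic slope. On a fixed finite domain the average regret has two parts. Separating two nearly tied actions costs about $\beta\sqrt\epsilon$. Overlooking an action that has risen above its confidence bound costs about $e^{-\beta/2}$. We bound both parts from above and below and find the exact constant in the first. It follows that
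$$
\beta_{\rm opt}(\epsilon)\sim\log(1/\epsilon),\qquad 
\inf_\beta\frac{\mathbb E[R_T]}T\sim A\,\sigma\sqrt\epsilon\,\log(1/\epsilon).
$$

The closest precise results concern static bandits with independent arms. Kalvit and Zeevi (2021) and Han, Khamaru and Zhang (2024) describe the allocation of UCB by equating noiseless indices, and deduce sharp regret formulas and logarithmic suboptimality. We borrow that idea. Under drift and correlation, sample counts are replaced by a switched matrix Riccati equation, whose stability must be proved. The role of the prior density of ties goes back to Lai (1987). Takeno et al. (2025) show that a fixed confidence parameter can cause linear expected regret in the static model.

For finitely many drifting arms, Slivkins and Upfal (2008) and Chen et al. (2023) study observations that reveal an arm's state. With noisy payoffs and Brownian drift, the zooming algorithm of Slivkins (2014, Section 6.2) attains the analogue of $\widetilde{\mathcal O}(\sqrt\epsilon)$. Our counting of near ties is in the spirit of that analysis. These works do not determine the regret of GP-UCB as a function of $\beta$.

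Section 2 fixes the model and Section 3 states the regret estimates. Section 4 derives the tuning law, Section 5 compares it with the published simulations, and Section 6 concludes. The appendices contain the proofs.

## 2 Problem setting

Let $\mathcal S=\{1,\dots,n\}$ with $n\ge2$, and let $K$ be the spatial kernel matrix. With $\rho=\sqrt{1-\epsilon}$ and independent $g_t\sim\mathcal N(0,K)$, the rewards follow
$$
f_1=g_1,\qquad f_{t+1}=\rho f_t+\sqrt\epsilon\,g_{t+1}.
$$
In round $t$ the learner plays $x_t$ and sees $y_t=f_t(x_t)+z_t$, with independent $z_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The regret is $r_t=\max_i f_t(i)-f_t(x_t)$, and $R_T=\sum_{t\le T}r_t$.

**Assumption 1.** $K$ is positive definite and has unit diagonal.

This covers unit-variance squared exponential and Matérn kernels on any finite set of distinct points. Some nondegeneracy is needed: if $n=2$ and $K_{12}=-1$, the two posterior variances always agree and $\beta$ has no effect.

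Let $\mathcal H_t$ contain the observations before round $t$ and any randomization used to choose $x_1,\dots,x_t$. Given $\mathcal H_t$, we have $f_t\sim\mathcal N(\mu_t,P_t)$, where $P_1=K$ and
$$
P_{t+1}=(1-\epsilon)\Big(P_t-\frac{P_te_{x_t}e_{x_t}^\top P_t}{P_t(x_t,x_t)+\sigma^2}\Big)+\epsilon K. \tag{1}
$$
Write $s_t(i)=P_t(i,i)^{1/2}$ and $\hat s_t=s_t(x_t)$.

**Algorithm 1 (constant-$\beta$ TV-GP-UCB).** In each round, play a maximizer of $U_t(i)=\mu_t(i)+\sqrt\beta\,s_t(i)$.

Let $\mathcal R(\beta)=\mathbb E[R_T]/T$ for this algorithm, and set
$$
\Lambda=\log(1/\epsilon),\qquad \eta=(\sigma^2\epsilon)^{1/4},\qquad b=\sqrt\beta,\qquad \Delta=b\eta .
$$
Throughout, Assumption 1 holds, $T\ge1/\epsilon$, and $\epsilon$ is below a threshold depending only on $(K,\sigma)$. Positive constants $c,C$ depend only on $(K,\sigma)$. Limits are taken as $\epsilon\to0$, uniformly in $T$.

## 3 Sharp regret estimates

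### 3.1 Expected regret for every exploration parameter

**Theorem 1 (Regret curve).** For all $\beta\ge0$,
$$
c\Big[\min\{1,(1+\beta)\sqrt\epsilon\}+\frac{e^{-\beta/2}}{(1+\beta)^{7/2}}\Big]
\le\mathcal R(\beta)\le
C\Big[\min\{1,(1+\beta)\sqrt\epsilon\}+e^{-\beta/2}\Big].
$$

The proof is in Appendix B. The typical confidence width is $\Delta$, but it causes regret only when two actions are within about $\Delta$ of each other. That event has probability of order $\Delta$, which gives $\Delta^2=\beta\sigma\sqrt\epsilon$.

For the exponential lower bound, we stop the algorithm when it changes action. At that moment the new action has posterior probability roughly $e^{-\beta/2}$ of being better. A potential argument shows that this probability cannot build up unless regret was already being paid.

### 3.2 The leading constant

Theorem 1 locates the minimizer only up to a constant factor. To determine the slope, we need the coefficient of $\beta\sqrt\epsilon$.

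For $|k|<1$ and $w\in(0,1)$, put
$$
\Sigma_k=\begin{pmatrix}1&k\\k&1\end{pmatrix},\qquad W=\operatorname{diag}(1-w,w),\qquad \zeta=\sqrt{w(1-w)(1-k^2)}.
$$
The equation $\Pi W\Pi=\Sigma_k$ has the unique positive definite solution
$$
\Pi_k(w)=\frac{\Sigma_k+\zeta W^{-1}}{\sqrt{1+2\zeta}}.
$$
This follows by taking the square root of $W^{1/2}\Sigma_kW^{1/2}$, which has trace $1$ and determinant $\zeta^2$. The two standard deviations of $\Pi_k(w)$ differ by
$$
D_k(w)=\frac{\sqrt{1+\zeta/w}-\sqrt{1+\zeta/(1-w)}}{(1+2\zeta)^{1/4}} .
$$
On $(0,\frac12]$ the numerator decreases strictly from $\infty$ to $0$ and the denominator increases. Also $D_k(1-w)=-D_k(w)$. Hence $D_k$ has a continuous inverse $w_k:\mathbb R\to(0,1)$.

For $f\sim\mathcal N(0,K)$, define the density of a tie for first place, and the leading constant, by
$$
\theta_{ij}=\frac{\mathbb P\{f(i)=\max f\mid f(i)-f(j)=0\}}{\sqrt{4\pi(1-K_{ij})}},
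\qquad
A=\sum_{i<j}\theta_{ij}\int_0^{1/2}D_{K_{ij}}(w)^2\,dw .
$$
The constant is positive, and it is finite because $D_k(w)^2\le1+w^{-1/2}$ on $(0,\frac12]$.

**Theorem 2 (Leading constant).** Uniformly for $\frac34\Lambda\le\beta\le\Lambda^2$,
$$
(A-o(1))\,\beta\sigma\sqrt\epsilon\le\mathcal R(\beta)\le(A+o(1))\,\beta\sigma\sqrt\epsilon+2ne^{-\beta/2}.
$$

The proof, in Appendices C and D, shows that when the two best actions have correlation $k$ and gap $\delta\Delta$, the worse one receives a fraction $w_k(\delta)+o(1)$ of the plays.

For $K=I$, integration by parts gives $\sum_{i<j}\theta_{ij}=\frac12\mathbb E\max f$. With $\mathrm B$ the beta function,
$$
A=\big(1-\tfrac12\mathrm B(\tfrac34,\tfrac34)\big)\,\mathbb E\max f\approx0.153\,\mathbb E\max f .
$$

## 4 Drift-dependent tuning

### 4.1 The regret-minimizing $\beta$

**Corollary 3 (Universal slope).** We have
$$
\inf_{\beta\ge0}\mathcal R(\beta)\sim\mathcal R(\Lambda)\sim A\sigma\sqrt\epsilon\log(1/\epsilon).
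$$
Every choice $\beta_\epsilon$ with $\mathcal R(\beta_\epsilon)\sim\inf_\beta\mathcal R(\beta)$ satisfies $\beta_\epsilon/\log(1/\epsilon)\to1$.

*Proof.* Theorem 2 gives $\mathcal R(\Lambda)\sim A\sigma\sqrt\epsilon\Lambda$, so $\mathcal R(\beta_\epsilon)\le(A+o(1))\sigma\sqrt\epsilon\Lambda$. Theorem 1 then forces $\Lambda-9\log\Lambda-C\le\beta_\epsilon\le C\Lambda$. In this range Theorem 2 gives $\mathcal R(\beta_\epsilon)\ge(A-o(1))\beta_\epsilon\sigma\sqrt\epsilon$. Both claims follow. ∎

The penalty for mistuning is asymmetric. For fixed $\kappa>0$,
$$
\mathcal R(\kappa\Lambda)=
\begin{cases}
\epsilon^{\kappa/2+o(1)},&\kappa<1,\\
(\kappa+o(1))\inf_\beta\mathcal R(\beta),&\kappa\ge1.
\end{cases}
$$
On a finite domain, the argument of Mandl and Kekkonen needs no discretization, and their local failure probability $\epsilon^{1/4}$ corresponds to $\kappa=\frac12$. Their exponent $\frac14$ is therefore exact for that tuning, and doubling $\beta$ raises it to $\frac12$. Their continuous-domain prescription $\kappa=(1+d)/2$, used on a fixed grid, loses the factor $(1+d)/2$.

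### 4.2 The price of a constant parameter

Random confidence multipliers were studied by Vaswani et al. (2020), Berk et al. (2020) and Takeno et al. (2025). One such rule shows that the logarithm in Corollary 3 comes from holding $\beta$ constant.

**Proposition 4.** Run Algorithm 1 with independent $\sqrt{\beta_t}\sim\operatorname{Exp}(1)$. Then $\mathbb E[R_T]/T\le C\sqrt\epsilon$. Every policy has $\mathbb E[R_T]/T\ge c\sqrt\epsilon$.

The proof is in Appendix E. Thus the best constant is worse than the best policy by a factor of exact order $\log(1/\epsilon)$.

## 5 Comparison with published simulations

Mandl and Kekkonen report the following minimizers on a $20\times20$ grid.

| $\epsilon$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ |
|---|---|---|---|
| Empirical minimizer | 2.12 | 4.34 | 6.36 |
| $\log(1/\epsilon)$ | 2.30 | 4.61 | 6.91 |

The second row has no fitted parameter. The agreement is only suggestive, because our results are asymptotic for fixed $K$ and give no error estimate for 400 strongly correlated actions at these drift rates.

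## 6 Conclusion

On a fixed finite domain, the best constant exploration parameter is asymptotically $\log(1/\epsilon)$. The kernel and the noise determine the resulting regret but not the leading-order tuning. We have not determined the exact power of $\beta$ multiplying $e^{-\beta/2}$, or the second-order term of the minimizer. Our constants depend on $K$, so we make no claim about continuous domains or grids refined as $\epsilon\to0$.

## References

- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
- J. Berk, S. Gupta, S. Rana and S. Venkatesh. Randomised Gaussian process upper confidence bound for Bayesian optimisation. IJCAI, 2020.
- I. Bogunovic, J. Scarlett and V. Cevher. Time-varying Gaussian process bandit optimization. AISTATS, 2016.
- Q. Chen, N. Golrezaei and D. Bouneffouf. Non-stationary bandits with auto-regressive temporal dependency. NeurIPS, 2023.
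- Q. Han, K. Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv:2412.06126, 2024.
- A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. NeurIPS, 2021.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. Annals of Statistics, 1987.
- M. Mandl and H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.
- A. Slivkins. Contextual bandits with similarity information. JMLR, 2014. Section numbers refer to arXiv:0907.3986.
- A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. COLT, 2008.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. IEEE Transactions on Information Theory, 2012.
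- S. Takeno, Y. Inatsu and M. Karasuyama. Regret analysis for randomized Gaussian process upper confidence bound. JAIR, 2025.
- S. Vaswani, A. Mehrabian, A. Durand and B. Kveton. Old dog learns new tricks: randomized UCB for bandit problems. AISTATS, 2020.

## Appendix A. Posterior variances and near ties

Write $\langle a_t\rangle=T^{-1}\sum_{t\le T}\mathbb E a_t$ and $\Gamma_t=\min_{i\ne j}|f_t(i)-f_t(j)|$. A *window* is a set of consecutive rounds, and $Z$ is a standard normal variable.

Playing an action updates its variance by the increasing map $F(v)=(1-\epsilon)v\sigma^2/(v+\sigma^2)+\epsilon$. Its positive fixed point satisfies $v_*\sim\eta^2$, and $F(v)\le v$ for $v\ge v_*$.

**Lemma A.1.** The following hold for every policy.

1. $v_*K\preceq P_t\preceq K$. In particular, $\eta/2\le s_t(i)\le1$.
2. A window of length $N$ contains at most $C(u^{-2}+N\epsilon u^{-4})$ rounds with $\hat s_t\ge u$.
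3. Let $1\le N\le1/\epsilon$ and $t>N$. If $j$ is played $m$ times in rounds $t-N,\dots,t-1$, then the posterior variances of $f_t(j)$ and of $f_t(j)-f_t(i)$, $i\ne j$, are at least $c/(m+(N\epsilon)^{-1})$.
4. $\mathbb E r_t\ge c\sqrt\epsilon$.

*Proof.* (1) The update (1) is monotone in $P_t$. It sends $vK$ to a matrix dominating $F(v)K$, since $Ke_ie_i^\top K\preceq K$. Both bounds follow by induction.

(2) Let $\psi(v)=\int_0^v\min\{u^{-4},a^{-2}\}\,da\le2u^{-2}$, and consider $\sum_i\psi(P_t(i,i))$. Drift raises this sum by at most $n\epsilon u^{-4}$ per round. An observation never raises it. An observation at variance $v\in[u^2,1]$ lowers it by at least $\psi'(v)v^2/(v+\sigma^2)\ge1/(1+\sigma^2)$.

(3) The matrix $P_t$ depends only on the action sequence. For a fixed sequence, the posterior precision of $(f_1,\dots,f_t)$ is the quadratic form
$$
Q(h)=\|h_1\|_{K^{-1}}^2+\epsilon^{-1}\sum_{t'<t}\|h_{t'+1}-\rho h_{t'}\|_{K^{-1}}^2+\sigma^{-2}\sum_{t'<t}h_{t'}(x_{t'})^2 .
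$$
By Cauchy–Schwarz, a linear functional $L$ has posterior variance at least $L(h)^2/Q(h)$. Take $h_{t'}=N^{-1}(t'-t+N)_+e_j$. Both functionals equal $1$ at $h$, and $Q(h)\le C/(N\epsilon)+m/\sigma^2$.

(4) Given $\mathcal H_t$, draw $f'\sim\mathcal N(\mu_t,P_t-v_*K)$. Adding an independent $\mathcal N(0,v_*K)$ vector gives the law $\mathcal N(0,K)$. Characteristic functions show that $f'\sim\mathcal N(0,(1-v_*)K)$. Hence $\mathbb Ef_t(x_t)=\mathbb Ef'(x_t)\le\sqrt{1-v_*}\,\mathbb E\max f_t$. ∎

Consider $X_{t'}=f_{t'}(i)-f_{t'}(j)$ for $t\le t'\le t+N$, where $N\le1/\epsilon$. Then $\rho^N\ge\frac12$, and
$$
X_{t'}=\rho^{t'-t}(X_t+Y_{t'}),\qquad V:=\max_{t'}|Y_{t'}|,\qquad\mathbb EV^2\le CN\epsilon. \tag{2}
$$
Here $Y$ is a martingale independent of $f_t$, and the last bound is Doob's inequality. The same representation holds for each coordinate of $f$.

**Lemma A.2.**

1. Let $N\le1/\epsilon$ and $a>0$. The probability that some pair has $X_t\ge0$ and $\min_{t\le t'\le t+N}X_{t'}\le a$ is at most $C(a+\sqrt{N\epsilon})$. This event contains $\{\min_{t'}\Gamma_{t'}\le a\}$.
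2. For every policy, $u>0$ and $\lambda\ge1$,
$$
\langle\mathbf 1\{\hat s_t\ge u\}\rangle\le C\frac{\eta^4}{u^4},\qquad
\langle\mathbf 1\{\hat s_t\ge u,\ \Gamma_t\le\lambda u\}\rangle\le C\lambda u\min\Big\{1,\frac{\eta^4}{u^4}\Big\}. \tag{3}
$$

*Proof.* (1) The event forces $0\le X_t\le2a+V$. The variable $X_t$ has bounded density and is independent of $V$.

(2) For $u<\eta$, use part 1 with $N=0$. For $u>1$ the events are empty. Otherwise, cover the horizon by at most $2T/N$ windows of length $N=\lfloor u^2/\epsilon\rfloor$. On every sample path, each window contains at most $Cu^{-2}$ rounds with $\hat s_t\ge u$. By part 1, it contains a round with $\Gamma_t\le\lambda u$ with probability at most $C\lambda u$. ∎

## Appendix B. Proof of Theorem 1

Put $\bar b=1+b$.

### B.1 Upper bound

For $j\ne x_t$, let $v\le s_t(j)+\hat s_t\le2$ be the posterior standard deviation of $f_t(j)-f_t(x_t)$. The selection rule bounds its posterior mean by $b(\hat s_t-s_t(j))\le2b\hat s_t-bv$. Since $\mathbb E(Z-b)_+\le\frac12e^{-\beta/2}$,
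$$
\mathbb E\big[r_t\mathbf 1\{r_t>4b\hat s_t\}\big]\le2\,\mathbb E(r_t-2b\hat s_t)_+\le2ne^{-\beta/2}.
$$
If $0<r_t\le4b\hat s_t$ and $\hat s_t\in[u,2u)$, then $\Gamma_t\le r_t\le8\bar bu$. Summing (3) over $u=2^mM\eta$, $m\ge0$, gives
$$
\langle r_t\mathbf 1\{r_t\le4b\hat s_t,\ \hat s_t\ge M\eta\}\rangle\le C\bar b^2\eta^2/M^2 .
$$
Taking $M=\frac12$, and using also $\mathbb Er_t\le C$, proves the upper bound. For $b\ge1$ the two displays also give
$$
\langle r_t\mathbf 1\{r_t>M\Delta\}\rangle\le C\Delta^2/M^2+2ne^{-\beta/2}. \tag{4}
$$

### B.2 The cost of too little exploration

We show that $\mathcal R\ge c\bar b^{-7}e^{-\beta/2}$. By Lemma A.1(4), we may assume $\beta\le\Lambda$. Let $a\in(0,\frac12)$ be a small constant, chosen below. We may also assume $\mathcal R\le a^2$.

Put $u=a/\bar b$ and $N=\lfloor a^2/\epsilon\rfloor$. Draw $t$ uniformly from $\{1,\dots,T-N\}$, independently of everything else. Then $\mathbb Er_{t+l}\le2\mathcal R$ for $0\le l\le N$. Let $i=x_t$, and let $\tau$ be the first later round in which $i$ is not played, capped at $t+N$. Given $t$, this is a stopping time for $(\mathcal H_{t'})$, so $f_\tau$ has posterior law $\mathcal N(\mu_\tau,P_\tau)$.

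**Step 1 (exceptional events).** By (3), $\mathbb P\{\hat s_t\ge u/2\}=o(1)$. By Markov's inequality, $\mathbb P\{\|\mu_{t+N}\|_\infty>1/a\}\le Ca$.

The third exceptional event is $\{x_\tau\ne i,\ \hat s_\tau<u\}$. On it, $\mu_\tau(i)-\mu_\tau(x_\tau)\le bu\le a$. So $f_\tau(i)-f_\tau(x_\tau)\le a$ with posterior probability at least $\frac12$. That outcome requires either $r_t>0$ or the event of Lemma A.2(1). Moreover,
$$
\mathbb P\{r_t>0\}\le\mathbb P\{\Gamma_t\le a\}+2\mathcal R/a\le Ca.
$$
Thus the third event has probability at most $Ca$. Fix $a$ so that the three events have total probability at most $\frac12$.

**Step 2 (the posterior at $\tau$).** Outside these events, some $j\ne i$ satisfies
$$
\mathbb P\Big\{f_\tau(j)-f_\tau(i)\ge\frac{a}{2\bar b^2}\ \Big|\ \mathcal H_\tau\Big\}\ge\frac{c}{\bar b}e^{-\beta/2}. \tag{5}
$$
Suppose first that $x_\tau=j\ne i$. Since $u^2/4\ge v_*$, repeated play of $i$ keeps $s_\tau(i)\le u/2$. The difference in (5) therefore has standard deviation $v\ge\hat s_\tau-s_\tau(i)\ge u/2$. Its mean is at least $-b(\hat s_\tau-s_\tau(i))\ge-bv$. The probability is then at least $\mathbb P\{Z\ge b+1/\bar b\}$, which gives (5).

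If $x_\tau=i$, then $\tau=t+N$. For any $j\ne i$, the difference has mean at least $-2/a$ and, by Lemma A.1(3), variance at least $ca^2$. The probability in (5) is then at least a constant.

**Step 3 (potential).** Let $\phi(x)=x_+^3/(1+x^2)$. This function is nondecreasing and $C^2$, with $\phi(x)\le x_+$, $\phi(\rho x)\le\phi(x)$ and $|\phi''(x)|\le Cx_+$. For a centered Gaussian $g$ of variance at most $4$, Taylor's formula gives
$$
\mathbb E\phi(\rho x+\sqrt\epsilon g)\le\phi(x)+C\epsilon(x_++\sqrt\epsilon).
$$
Set $\Phi_{t'}=\sum_{j\ne i}\phi(f_{t'}(j)-f_{t'}(i))$. For $t\le t'<\tau$, action $i$ is played, so every argument of $\phi$ is at most $r_{t'}$. Summing the increments up to $\tau$ gives
$$
\mathbb E\Phi_\tau\le n\mathbb Er_t+C\epsilon\sum_{l<N}(\mathbb Er_{t+l}+\sqrt\epsilon)\le C\mathcal R,
$$
where the last step uses Lemma A.1(4). On the other hand, (5) gives $\mathbb E\Phi_\tau\ge c\bar b^{-7}e^{-\beta/2}$.

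### B.3 The cost of too much exploration

We show that $\mathcal R\ge c\min\{1,(1+\beta)\sqrt\epsilon\}$. For $\beta<\frac34\Lambda$ this follows from B.2, so assume $\beta\ge\frac34\Lambda$. The event
$$
\mathcal E_t=\{|f_t(j)-\mu_t(j)|\le0.9\,b\,s_t(j)\text{ for all }j\}
$$
fails with probability at most $ne^{-0.405\beta}\le n\epsilon^{0.3}=o(\eta)$. On $\mathcal E_t$, the inequality $U_t(j)\le U_t(x_t)$ gives
$$
s_t(j)\le19\hat s_t+10\,(f_t(x_t)-f_t(j))/b. \tag{6}
$$

Put $\Delta_1=\min\{1,\Delta\}$, so that $\eta=o(\Delta_1)$. Take a window of length $2N$, where $N=\lceil L\eta^{-2}\rceil$ and $L\ge1$ is a constant. With probability at least $c\Delta_1$, action 1 is best and $\Delta_1\le f_t(1)-f_t(2)\le4\Delta_1$ throughout the window. To see this, start from a bounded vector whose gap lies in $[2\Delta_1,3\Delta_1]$ and whose other coordinates are at least $1$ below the first. By (2), the subsequent movement is $O(\eta)$ in mean square.

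By Lemma A.1(2), there is a constant $M$, independent of $L$, such that at most $N/2$ rounds of the second half have $\hat s_t\ge M\eta$. By Markov's inequality, $\mathcal E_t$ fails in at least $N/2$ rounds of that half with probability $o(\eta)$. So with probability at least $c\Delta_1$, the gap event holds and (6) gives $s_t(2)\le(19M+40)\eta$ at some round of the second half.

Lemma A.1(3) then shows that action 2 is played at least $(cM^{-2}-\sigma^2/L)\eta^{-2}$ times in the window. For a large fixed $L$, this is at least $cN$. Each play costs at least $\Delta_1$. Summing over disjoint windows gives $\mathcal R\ge c\Delta_1^2$. ∎

## Appendix C. The allocation between two nearly tied actions

### C.1 The switched Riccati equation

**Lemma C.1.** Let $|k|<1$ and $\delta\ge0$. Let $\Pi\succeq\Sigma_k$ be a bounded Lipschitz symmetric matrix function on $\mathbb R$, and let $w:\mathbb R\to[0,1]$ be measurable. Put $p=\sqrt{\Pi_{11}}$ and $q=\sqrt{\Pi_{22}}$. Suppose that almost everywhere
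$$
\dot\Pi=\Sigma_k-\Pi\operatorname{diag}(1-w,w)\Pi,\qquad
w=\begin{cases}1&\text{if }q-p>\delta,\\0&\text{if }q-p<\delta.\end{cases} \tag{7}
$$
Then $w=w_k(\delta)$ almost everywhere.

*Proof.* Write $\xi=\Pi_{12}$. Changing the signs of $k$ and $\xi$ if necessary, assume $k\ge0$.

**Step 1 (the indices coincide).** We have $\dot\xi=k-m\xi$, where $m=(1-w)p^2+wq^2\ge1$. Since $\xi$ is bounded, variation of constants from $-\infty$ gives $0\le\xi\le k$. Put $h=1-\xi^2\ge1-k^2$ and $\chi(p)=p^3-1/p\ge0$. The diagonal equations are
$$
2\dot p=wh/p-(1-w)\chi(p),\qquad2\dot q=(1-w)h/q-w\chi(q).
$$
Hence $2(\dot q-\dot p)=(1-w)B_1-wB_2$, where
$$
B_1=\chi(p)+h/q,\qquad B_2=\chi(q)+h/p
$$
are bounded away from zero. So $|q-p-\delta|$ decreases at a rate bounded below wherever it is nonzero. If it were ever nonzero, it would be unbounded backward in time.

Thus $q=p+\delta$ identically, and $w=B_1/(B_1+B_2)$ almost everywhere. The pair $(p,\xi)$ solves the smooth system
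$$
2\dot p=\frac{h^2-(p^4-1)(q^4-1)}{pq(B_1+B_2)},\qquad\dot\xi=k-\xi\,m(p,\xi). \tag{8}
$$

**Step 2 (monotonicity).** Consider $p\ge1$, $q=p+\delta$ and $\xi\in[0,1)$. The first numerator in (8) has a unique zero $\bar p(\xi)>1$, which is continuous and decreasing in $\xi$.

Since $q\ge p$ and $0<h\le1$,
$$
0<\frac{B_1}{p^3}=1-\frac{p^{-1}-hq^{-1}}{p^3}\le1-\frac{q^{-1}-hp^{-1}}{q^3}=\frac{B_2}{q^3},
$$
$$
\frac{\partial_pB_1}{p^3}=\frac3p+\frac{p^{-2}-hq^{-2}}{p^3}\ge\frac3q+\frac{q^{-2}-hp^{-2}}{q^3}=\frac{\partial_pB_2}{q^3}.
$$
Also $\partial_pB_1>0$. Therefore $\partial_p\log B_1\ge\partial_p\log B_2$, and $w$ is nondecreasing in $p$. It follows that $m=p^2+w(q^2-p^2)$ is increasing in $p$.

Next define $G(\xi)=\xi\,m(\bar p(\xi),\xi)$. The point $(\bar p(\xi),\xi)$ is an equilibrium of (8) with $k$ replaced by $k'=G(\xi)$. The corresponding matrices $\Pi$ and $W$ are positive definite and satisfy $\Pi W\Pi=\Sigma_{k'}$. Hence $|k'|<1$, and Section 3.2 gives $\Pi=\Pi_{k'}(w_{k'}(\delta))$. So $G(\xi)$ determines $\xi$. As $G$ is continuous, injective and nonnegative with $G(0)=0$, it is strictly increasing.

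**Step 3 (no oscillation).** Let $p^\pm$ and $\xi^\pm$ be the suprema and infima over $\mathbb R$. Both coordinates have Lipschitz derivatives. Thus the derivative of a coordinate tends to zero along any sequence on which that coordinate approaches its supremum or infimum.

Applied to $p$, this gives $p^+\le\bar p(\xi^-)$ and $p^-\ge\bar p(\xi^+)$. Applied to $\xi$, it gives
$$
k\le\xi^-m(p^+,\xi^-)\le G(\xi^-),\qquad k\ge\xi^+m(p^-,\xi^+)\ge G(\xi^+).
$$
Therefore $\xi^-=\xi^+$, and then $p^-=p^+$. The solution is an equilibrium, so $D_k(w)=\delta$. ∎

### C.2 Passing from the filter to the equation

**Lemma C.2.** Fix $i\ne j$ and $\delta\ge0$. Along a sequence $\epsilon\to0$, consider deterministic action sequences and windows of length $N$, with $N\eta^2\to\infty$, in which only $i$ and $j$ are played. Suppose that, for some $\gamma\to0$, all but $o(N)$ rounds of the window obey
$$
x_t=j\ \text{ if }\ s_t(j)-s_t(i)>(\delta+\gamma)\eta,\qquad
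x_t=i\ \text{ if }\ s_t(j)-s_t(i)<(\delta-\gamma)\eta. \tag{9}
$$
Then the fraction of plays of $j$ tends to $w_k(\delta)$, where $k=K_{ij}$.

*Proof.* Split the window into cells of $H=\lfloor\eta^2/\epsilon\rfloor$ rounds. Their number tends to infinity. If the claim fails, then along a subsequence a fixed positive proportion of the cells have a fraction of $j$-plays at distance at least some $\kappa>0$ from $w_k(\delta)$.

Let $J\to\infty$ sufficiently slowly. By Markov's inequality, one of these cells lies more than $J$ cells from both ends and has at most $H/J$ violations of (9) within distance $J$ cells. Rescale time by $H$ so that this cell becomes $[0,1]$.

By Lemma A.1(2), each cell in this neighborhood contains a round that obeys (9) and has $\hat s_t\le C\eta$. In that round both $s_t(i)$ and $s_t(j)$ are at most $(C+\delta+\gamma)\eta$. Variances grow by at most $\epsilon$ per round. So the $\{i,j\}$ block $\Pi_t$ of $P_t/\eta^2$ is uniformly bounded on the rescaled interval $[-J+1,J]$.

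By Lemma A.1(1), $\Pi_t\succeq(1-o(1))\Sigma_k$. By (1),
$$
\Pi_{t+1}-\Pi_t=H^{-1}\big(\Sigma_k-\Pi_te_{x_t}e_{x_t}^\top\Pi_t+o(1)\big).
$$
Along a further subsequence, the interpolated matrices converge locally uniformly, and $\mathbf 1\{x_t=j\}$ converges weak-$*$ to some $w$. The limit is bounded on $\mathbb R$ and satisfies the differential equation in (7). It also satisfies the switching rule, since violations of (9) have vanishing rescaled measure. But $|\int_0^1w-w_k(\delta)|\ge\kappa$, contradicting Lemma C.1. ∎

## Appendix D. Proof of Theorem 2

Fix $M\ge1$. We prove that
$$
\frac{\langle r_t\mathbf 1\{r_t\le M\Delta\}\rangle}{\Delta^2}\longrightarrow\sum_{i\ne j}\theta_{ij}\int_0^M\delta\,w_{K_{ij}}(\delta)\,d\delta . \tag{10}
$$
By Fubini's theorem, $2\int_0^\infty\delta w_k(\delta)\,d\delta=\int_0^{1/2}D_k^2$. So (4) and (10), with $M\to\infty$, imply the theorem. In the proof of (10), constants may depend on $M$.

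Put $N=\lfloor b\eta^2/\epsilon\rfloor$ and $\gamma=b^{-1/4}$. Divide the horizon into windows of length $N$. The leftover rounds contribute $O(\Delta N/T)=o(\Delta^2)$. Choose a full window uniformly at random, let $t_0$ be its first round, and set
$$
S=N^{-1}\sum_{t\text{ in the window}}r_t\mathbf 1\{r_t\le M\Delta\}.
$$
Since $S\le M\Delta$, events of probability $o(\Delta)$ contribute $o(\Delta^2)$ to $\mathbb ES$. We discard four such events. Let $\delta\Delta$ be the gap between the two best actions at $t_0$.

**Step 1 (coarse control).** Discard the event that $\mathcal E_{t_0}$ fails, or that some round in the window and some action $l$ satisfy
$$
|f_t(l)-\mu_t(l)|>\Lambda s_t(l),\qquad\hat s_t\ge\eta^{1/8},\qquad\text{or}\qquad|f_t(l)-f_{t_0}(l)|\ge\eta^{1/8}.
$$
By Gaussian tails, (3) and (2), its probability is at most
$$
n\epsilon^{0.3}+nNe^{-\Lambda^2/2}+CN\eta^{7/2}+CN\epsilon\eta^{-1/4}=o(\Delta).
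$$

**Step 2 (small gaps barely move).** Discard the event that some pair difference has
$$
X_{t_0}\ge0,\qquad\min_tX_t\le M\Delta,\qquad\max_t|X_t-X_{t_0}|>\gamma\Delta.
$$
In the notation of (2), the first two conditions force $0\le X_{t_0}\le2M\Delta+V$. Since $|X_t-X_{t_0}|\le N\epsilon X_{t_0}+V$, the third then forces $V\ge\gamma\Delta/3$. By independence, the probability is at most
$$
C\,\mathbb E\big[(\Delta+V)\mathbf 1\{V\ge\gamma\Delta/3\}\big]\le\frac{C\,\mathbb EV^2}{\gamma^2\Delta}\le\frac{C\Delta}{\sqrt b}.
$$

**Step 3 (no triple tie).** Discard the event that $|\delta-M|\le\gamma$, or that $\delta\le M$ and a third action is within $\eta^{1/10}$ of the second best at $t_0$. Since $K$ is nonsingular, this has probability at most $C\Delta(\gamma+\eta^{1/10})$.

**Step 4 (small gaps are estimated accurately).** Call a round *misjudged* if two actions, both within $M\Delta$ of $\max f_t$, have a difference $X_t$ with $|X_t-\mathbb E[X_t\mid\mathcal H_t]|>\gamma\Delta$. We claim that a uniformly chosen round is misjudged with probability $o(\Delta)$.

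Failure of $\mathcal E_t$ has probability $o(\Delta)$. By (3), the event $\{\hat s_t\ge b^{1/4}\eta,\ \Gamma_t\le M\Delta\}$ has probability at most $C\Delta/b$. In all remaining misjudged rounds, (6) shows that $X_t$ has posterior standard deviation $v\le Cb^{1/4}\eta$.

For $X\sim\mathcal N(m,v^2)$ and $a,B>0$,
$$
\mathbb P\{|X-m|>a,\ |X|\le B\}\le e^{-a^2/(2v^2)}\,\mathbb P\{|X|\le B+a\}.
$$
Indeed, moving each such point a distance $a$ toward $m$ is injective and multiplies the density by at least $e^{a^2/(2v^2)}$. For each pair, apply this conditionally on $\mathcal H_t$, on the event $\{v\le Cb^{1/4}\eta\}$, with $a=\gamma\Delta$ and $B=M\Delta$. The remaining probability is at most $Ce^{-cb}\Delta$, which proves the claim.

By Markov's inequality, there is a deterministic $\alpha\to0$ such that more than $\alpha N$ rounds of the window are misjudged with probability $o(\Delta)$. Discard this event too.

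**Step 5 (regret in a retained window).** Let $i$ and $j$ be the best and second best actions at $t_0$.

If $\delta>M+\gamma$, Step 2 shows that $i$ leads every other action by more than $M\Delta$ throughout. Hence $S=0$.

Suppose instead that $\delta<M-\gamma$. By Steps 1–3, $i$ and $j$ remain the two best actions, and $|f_t(i)-f_t(j)-\delta\Delta|\le\gamma\Delta$ throughout.

No third action is played. Indeed, (6) gives $s_{t_0}(i)\le19\eta^{1/8}$, so $s_t(i)\le20\eta^{1/8}$ in the whole window. If a third action $l$ were played at $t$, Steps 1 and 3 would give the contradiction
$$
U_t(l)\le f_{t_0}(l)+3\Lambda\eta^{1/8}<f_{t_0}(i)-21\Lambda\eta^{1/8}\le U_t(i).
$$

In every round that is not misjudged, $|\mu_t(i)-\mu_t(j)-\delta\Delta|\le2\gamma\Delta$. So (9) holds with $2\gamma$ in place of $\gamma$. Lemma C.2 shows that $j$ receives a fraction $w_{K_{ij}}(\delta)+o(1)$ of the plays. The error is uniform over retained outcomes. Otherwise we could choose violating outcomes along a subsequence on which $(i,j)$ is fixed and $\delta$ converges, contradicting that lemma. Therefore
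$$
S=\Delta\big(\delta\,w_{K_{ij}}(\delta)+o(1)\big).
$$

Finally, $f_{t_0}\sim\mathcal N(0,K)$. Restrict the law of $f_{t_0}(i)-f_{t_0}(j)$ to the event that $i$ and $j$ rank first and second. By dominated convergence, its density tends to $\theta_{ij}$ at $0^+$. Integrating the last display over the gap $\delta\Delta\in[0,M\Delta]$ gives (10). ∎

## Appendix E. Proof of Proposition 4

The lower bound is Lemma A.1(4). For the upper bound, write $b_t=\sqrt{\beta_t}$ and let $\ell$ maximize $\mu_t$. The selection rule gives
$$
0\le\mu_t(\ell)-\mu_t(x_t)\le b_t(\hat s_t-s_t(\ell)),
$$
so $s_t(\ell)\le\hat s_t$. Moreover,
$$
\mathbb Er_t\le\mathbb E[\mu_t(\ell)-\mu_t(x_t)]+\sum_j\mathbb E(f_t(j)-f_t(\ell))_+ .
$$
Below, $m$ ranges over the positive integers and $u$ over $\eta2^{\mathbb Z}$.

**First term.** Suppose $x_t\ne\ell$, $b_t\in[m-1,m)$ and $\hat s_t\in[u,2u)$. The loss is at most $2mu$, and $\Gamma_t\le6mu$ with posterior probability at least $\frac12$. By (3) and the independence of $b_t$ and $f_t$, the time-averaged contribution is at most
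$$
4mu\,\langle\mathbf 1\{b_t\ge m-1,\ \hat s_t\ge u,\ \Gamma_t\le6mu\}\rangle
\le Cm^2u^2\min\Big\{e^{-m},\frac{\eta^4}{u^4}\Big\}
\le Cm^2e^{-m/4}\frac{\eta^3}{u}.
$$
The sum over $m$ and $u\ge\eta/2$ is at most $C\eta^2$.

**Second term.** As in analyses of Thompson sampling (Agrawal and Goyal, 2013), we charge this loss to the probability of exploring. Condition on the past before $b_t$ is drawn. For $j\ne\ell$, the difference $f_t(j)-f_t(\ell)$ has law $\mathcal N(-zv,v^2)$, with $z\ge0$ and $0<v\le s_t(j)+s_t(\ell)$.

If $b_t>4z$, the selection rule gives $\hat s_t\ge s_t(j)-v/4$. Together with $\hat s_t\ge s_t(\ell)$, this yields $\hat s_t\ge v/4$.

Suppose $z\in[m-1,m)$ and $v/4\in[u,2u)$. The conditional expected positive part is at most $8ue^{-(m-1)^2/2}$. By independence, the event $\{\hat s_t\ge u,\ \Gamma_t\le16mu\}$ has conditional probability at least $e^{-4m}/2$. So by (3), the time-averaged contribution is at most
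$$
C\,m\,e^{4m-(m-1)^2/2}\,u^2\min\{1,\eta^4/u^4\}.
$$
Summing over $j$, $m$ and $u$ gives at most $C\eta^2\le C\sqrt\epsilon$. ∎
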